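# Knapsack Games Capture Fully Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership in Malmström's class Max Φ is a syntactic condition that suffices for a fully polynomial-time approximation scheme (FPTAS). We extend it to a condition that is also necessary. The class MaxMin Φ arises from Max Φ by adding an adversary and a concave penalty term. We prove that a function from ordered arithmetical structures to the natural numbers can be approximated in fully polynomial time if and only if it is *exactly* the value of such a knapsack game. For schemes that return solutions we obtain a complete problem: an NP optimization problem has an FPTAS if and only if it reduces to unbounded Knapsack against an adversary, by queries that do not depend on the accuracy. This problem has an FPTAS although it is EXPTIME-hard to solve exactly. In contrast, unless P = NP, no effective syntax captures the class PTAS.

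## 1 Introduction

For an intractable optimization problem, a fully polynomial-time approximation scheme is about the best one can hope for. Most known schemes resemble the one of Ibarra and Kim [8] for Knapsack: round the numbers and run a dynamic program. Is this resemblance an accident, or is there a knapsack behind every FPTAS?

Questions of this kind go back to Papadimitriou and Yannakakis [18] and Kolaitis and Thakur [14], who derived approximation algorithms from the shape of the formula that defines an optimum. For constant-factor approximation there is a converse. Khanna, Motwani, Sudan and Vazirani [13] showed that the polynomially bounded problems in APX form the closure of Max SNP under suitable reductions. Khanna and Motwani [12] began a corresponding program for the class PTAS.

For FPTAS, Malmström [17] used the metafinite structures of Grädel and Gurevich [4] to define a class Max Φ of generalized knapsack problems. Further sufficient conditions were found by Woeginger [21] and by Halman, Klabjan, Li, Orlin and Simchi-Levi [5], both in terms of dynamic programs. Necessary and sufficient conditions are due to Paz and Moran [19] and, for scalable problems, to Chen, Huang, Kanj and Xia [3]. These conditions ask for another algorithm, so they do not tell us what the problems look like. To our knowledge, no converse was known for any of the structural conditions.

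We obtain a converse after making two additions to Max Φ. First, the packer may name a *set* of objects, and an adversary decides which of them goes into the knapsack. Second, the profit $L(f)$ of a packing $f$ is replaced by

$$L(f)-\tfrac12\,L(f)^{1-1/c}\,|J(f)|^{1/c},$$

where $J$ is a second linear functional and $c$ is a constant. We call the resulting class MaxMin Φ.

Its basic member has $J=0$. In Max-Min Knapsack there are objects $a$ with sizes $w(a)$ and profits $p(a)$, in unlimited supply, and a list of sets $O$ of objects. The task is to find $V(B)$, where

$$V(b)=\max_{O}\ \min_{a\in O}\ \bigl(p(a)+V(b-w(a))\bigr). \tag{1}$$

The maximum ranges over the listed sets all of whose objects have size at most $b$. It is $0$ if there are none.

Sections 3 to 5 establish the following.

**Theorem.**

1. *A function from ordered arithmetical structures to $\mathbb N$ has an FPTAS if and only if it belongs to* MaxMin Φ.
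2. *An NP optimization problem has an FPTAS that returns solutions if and only if it has an oblivious reduction to* Max-Min Knapsack.

Part 1 involves no closure under reductions. The game is built once, in polynomial time, and its value equals the given function. It applies to maximization, minimization and counting problems alike. In part 2, *oblivious* means that the queries are independent of $\varepsilon$, and that decoding takes time polynomial in the length of the answers and in $\log(1/\varepsilon)$. So the reduction cannot do the approximating itself.

The price of exactness is that MaxMin Φ contains EXPTIME-hard functions. This is unavoidable in part 1, because such functions can have an FPTAS. It also gives an unconditional lower bound: Max-Min Knapsack cannot be approximated in time $n^{O(1)}\varepsilon^{-e}$ for any $e<1/200$. We leave open whether the target in part 2 can be replaced by an NP optimization problem.

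In Section 6 we show that, unless P = NP, there is no analogous theorem for PTAS.

The proofs borrow several tools. The algorithm uses rounding and binary splitting [8,16], and bundles of cheap objects, which Jiang and Zhao [10] used for a stochastic knapsack. The converse uses the verification of a computation by alternation [2], in the form of the countdown games of Jurdziński, Sproston and Laroussinie [11]. Arul and Reichert [1] showed that such games remain hard without control states, and we prove a quantitative version of this. The main new step packs games for all accuracies into one knapsack so that their values add up exactly.

## 2 Preliminaries

### 2.1 Arithmetical structures

An input instance is an arithmetical structure $\mathfrak D$, that is, a finite set $A$ with finitely many weight functions $A^k\to\mathbb N$ [4,17]. Throughout, $A$ is linearly ordered, $n=|A|\geqslant 2$, and the weights have binary length polynomial in $n$. The last condition can be met by padding $A$. Thus every problem on strings is covered, and polynomial time means time $n^{O(1)}$. Running times refer to multitape Turing machines.

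A *numerical invariant* assigns a nonnegative number to each instance. Unlike [17], we admit real values.

### 2.2 Approximation

Accuracies have the form $\varepsilon=1/k$, with $k$ given in binary.

**Definition 1.** An invariant $F$ has *exponent* $e>0$ if some algorithm computes, in time $n^{O(1)}\varepsilon^{-e}$, a rational $v$ with $|v-F(\mathfrak D)|\leqslant\varepsilon F(\mathfrak D)$. It *has an FPTAS* if it has some exponent.

In an NP optimization problem $\mathcal Q$, solutions have polynomial length, and feasibility and the cost, a natural number, are computable in polynomial time. We assume that every instance has a feasible solution. The relative error of a solution of cost $v$ is $|v-\mathrm{opt}|/\max(v,\mathrm{opt})$, read as $0$ if both vanish. An FPTAS *for $\mathcal Q$* returns a solution of relative error at most $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. It yields an FPTAS for the invariant $\mathrm{opt}_{\mathcal Q}$.

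### 2.3 Functionals

For a finite set $U$, functions $U\to\mathbb N$ are added and compared pointwise, and $\chi_a$ is the characteristic function of $\{a\}$.

**Definition 2** ([17]). A functional $G:\mathbb N^U\to\mathbb N$ is *h-monotone* if

(i) $f\leqslant g$ and $f\neq g$ imply $G(f)<G(g)$;

(ii) $G(f)\leqslant G(g)$ implies $G(f+h)\leqslant G(g+h)$ for all $h$.

Linear functionals with positive integer coefficients are examples. Condition (i) gives $\sum_a f(a)\leqslant G(f)$.

## 3 The class MaxMin Φ

**Definition 3.** A *knapsack game* of order $c\in\{1,2,\dots\}$ consists of

(i) a finite set $U$ of *objects* and a list of nonempty subsets of $U$, the *offers*;

(ii) linear functionals $L$ (*profit*) and $J$ (*imbalance*) with rational coefficients, such that $|J(\chi_a)|\leqslant L(\chi_a)$ for all $a$;

(iii) an h-monotone functional $G$ and a capacity $B\geqslant G(0)$;

(iv) a function $s:U\to\mathbb N$.

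A *position* is a function $f:U\to\mathbb N$. It is *feasible* if $G(f)\leqslant B$. Max opens by choosing a feasible $f\leqslant s$. In each following round he either stops, or names an offer $O$ such that $f+\chi_a$ is feasible for every $a\in O$. Min then delivers some $a\in O$, and $\chi_a$ is added to $f$. When Max stops, he receives $\pi(L(f),J(f))$, where

$$\pi(x,y)=x-\tfrac12\,x^{1-1/c}|y|^{1/c}.$$

Every play is finite. The *value* of the game is the largest payoff that Max can guarantee.

**Definition 4.** An invariant $F$ is in MaxMin $\Phi_c$ if $F(\mathfrak D)$ is the value of a knapsack game of order $c$ on $U=A^m$, for a fixed $m$. The offers, the coefficients of $L$ and $J$, and $B$ and $s$ must be computable in polynomial time from $\mathfrak D$. The number $G(f)$ must be computable in polynomial time from $\mathfrak D$ and $f$. The class MaxMin Φ is the union over all $c$.

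**Example 5.** With no offers and $J=0$ we recover Max Φ. Its side condition $\forall\bar x\,\varphi(\bar x,f(\bar x))$ is downward closed. On feasible positions it is therefore equivalent to $f\leqslant s$, for an $s$ that can be found by binary search.

Call a game *plain* if $G$ is linear, $J=0$ and $s=0$. The plain games are the instances of Max-Min Knapsack, and their values obey (1).

**Theorem 6.** *Every invariant in* MaxMin $\Phi_c$ *has an FPTAS. The exponent is $O(c)$, with an absolute constant.*

The difficulty is that a play may last exponentially many rounds, and Min decides when the small objects arrive and when the large ones do. We first cap the payoff, then shorten the game, and finally solve it by dynamic programming.

Fix a rational $P>0$ and put $\pi^P=\min(P,\pi)$.

**Lemma 7.** *If two points of the cone $|y|\leqslant x$ differ by at most $\eta P$ in each coordinate, where $\eta\leqslant1$, then their values under $\pi^P$ differ by at most $4\eta^{1/c}P$.*

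*Proof.* On the cone we have $\pi\geqslant x/2$. If both points have $x\geqslant 2P$, both values are $P$. Otherwise both points have $x\leqslant3P$. For $c=1$ the difference is then at most $\frac32\eta P$. For $c\geqslant2$ we use $|x^\alpha-x'^\alpha|\leqslant|x-x'|^\alpha$ for $0<\alpha\leqslant1$, and get the bound

$$\eta P+\tfrac12(\eta P)^{1-1/c}(3P)^{1/c}+\tfrac12(3P)^{1-1/c}(\eta P)^{1/c}\leqslant4\eta^{1/c}P.\qquad\square$$

Let $0<\delta\leqslant 1/(2|U|)$. For an object $a$ of positive profit put $b(a)=\lceil\delta P/L(\chi_a)\rceil$. Call $a$ *small* if $b(a)>1$ and *large* if $b(a)=1$. A small object satisfies $b(a)L(\chi_a)\leqslant2\delta P$.

In the *bundled game*, all offers containing an object of profit zero are deleted, and a delivery of $a$ adds $b(a)\chi_a$. An offer may be named if all its bundles fit. The opening is unchanged.

**Lemma 8.** *Under the payoff $\pi^P$, the values of the original and the bundled game differ by at most $4(2|U|\delta)^{1/c}P$.*

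*Proof.* Given a strategy for one game, Max plays the other while following the strategy in an imagined play. He uses the same opening and stops when the imagined play stops. Let $f$ be the real position and $g$ the imagined one. He keeps the *debt* $d=g-f$ nonnegative, with $d(a)\leqslant b(a)$ for small $a$ and $d(a)=0$ for large $a$. Then

$$|J(d)|\leqslant L(d)\leqslant2|U|\delta P,$$

and Lemma 7 gives the claim.

*Suppose the imagined game is the bundled one* and the strategy asks for $O$. Max names $O$. This is legal because $f+\chi_a\leqslant g+b(a)\chi_a$. If Min delivers an $a$ with $d(a)>0$, the debt decreases and the imagined play waits. Otherwise Max records a delivery of $a$ in the imagined play, and $d(a)$ becomes $b(a)-1$.

*Suppose the imagined game is the original one* and the strategy asks for $O$. If $O$ contains an object of profit zero, or a small $a$ with $d(a)<b(a)$, Max records that object as delivered and makes no real move. Otherwise $f+b(a)\chi_a\leqslant g+\chi_a$ for all $a\in O$, so he may name $O$ in the bundled game. A small delivery clears the debt for that object, and the imagined play waits. A large delivery is recorded.

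Every step advances at least one of two finite plays, so both simulations end. □

Now split each $s(a)$ into pieces $1,2,4,\dots$ and a remainder, so that the subsums are exactly $0,\dots,s(a)$. The opening becomes a sequence of $\nu=n^{O(1)}$ steps in which Max takes or leaves a piece. Each round of the bundled game raises $L$ by at least $\delta P$. After $\lceil2/\delta\rceil$ rounds the capped payoff is $P$, so we may end the game after $h=\nu+\lceil2/\delta\rceil$ steps.

Round the increments of $L$ and $J$ in each step toward zero, to multiples of $\delta P/h$. Their sums $(\tilde L,\tilde J)$ stay in the cone, and each is within $\delta P$ of the true sum. A *state* consists of the step number and $(\tilde L,\tilde J)$. Merge all states with $\tilde L\geqslant2P$ into one final state of payoff $P$. Give every other state a rational payoff within $\delta P$ of $\pi^P(\tilde L,\tilde J)$.

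There are $O(h^3/\delta^2)$ states, and Max may stop in any of them. We call this the *rounded game*. Feasibility still refers to the exact position.

**Algorithm `Reserve`.** Given a threshold $v$, process the states $q$ backwards.

1. If the payoff of $q$ is at least $v$, put $N(q)=0$.
2. Otherwise put $N(q)=\min\max\,(d+N(q'))$. The minimum is over the moves of Max in $q$. The maximum is over the outcomes of the move, where $d$ is the increment of the position and $q'$ is the next state.

Here functions are compared by their values under $G$, with ties broken arbitrarily. An empty minimum is $\infty$, which exceeds every function and absorbs addition.

**Lemma 9.** *From state $q$ and a feasible position $f$, Max can secure payoff $v$ in the rounded game if and only if $N(q)\neq\infty$ and $G(f+N(q))\leqslant B$.*

*Proof.* We use backward induction. In case 1, Max stops. In case 2, he succeeds if and only if he has a move all of whose outcomes satisfy $G(f+d+N(q'))\leqslant B$. Such a move is legal by Definition 2(i). By Definition 2(ii), a function that is largest or smallest under $G$ in a finite set remains so after $f$ is added to all members. So the condition is equivalent to $G(f+N(q))\leqslant B$. □

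*Proof (of Theorem 6).* Take $\delta=(\varepsilon/100)^c/(2|U|)$. Running `Reserve` with every state payoff as threshold gives the value $v_P$ of the rounded game. Each finite $N(q)$ is a sum of at most $h$ increments, so its length is polynomial in $n+\log(1/\varepsilon)$. The time is therefore $n^{O(1)}\varepsilon^{-O(c)}$. By Lemmas 7 and 8,

$$|v_P-\min(P,F)|\leqslant\bigl(4(2|U|\delta)^{1/c}+4\delta^{1/c}+\delta\bigr)P\leqslant\varepsilon P/8 .$$

It remains to choose $P$. We may assume that some profit is positive. The value $F$ is at most $B\max_aL(\chi_a)$, and it is either zero or at least half the least positive profit. Start with a power of two $P$ above the upper bound.

If $v_P<3P/8$, then $F<P/2$, and we halve $P$. Otherwise $P/4\leqslant F\leqslant P$, and $v_P$ has relative error at most $\varepsilon$. If $P$ drops below half the least positive profit, we return $0$. Only polynomially many values of $P$ are tried. □

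## 4 The class FPTAS

We turn to the converse, which is our main result.

**Theorem 10.** *Let $c\geqslant1$ be an integer. Every invariant with values in $\mathbb N$ and exponent $c/200$ is in* MaxMin $\Phi_c$. *The games can be chosen with linear $G$, with $s=0$, and with at most five objects per offer. For $c=1$ they can be chosen plain.*

We write the invariant as a rough estimate minus a sequence of corrections. Later corrections are smaller and take longer to compute, so the construction of the game cannot afford to compute them. Instead, each correction becomes a fee that Max is forced to pay in a small game. These games are then placed at different scales in a single knapsack.

### 4.1 Hitting games

**Definition 11.** A *hitting game* has a target $W\in\mathbb N$ and a list of offers. An offer is a nonempty set of *tokens*, each with a positive integer size and a fee in $\mathbb N$. Max repeatedly names an offer and Min delivers one of its tokens. The game *charges $y$ in $r$ payments* if

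(a) Max can force total size exactly $W$, with total fee at most $y$ and at most $r$ tokens of positive fee;

(b) Min has a strategy under which the total fee is at least $y$ whenever the total size equals $W$.

**Lemma 12.** *Fix a deterministic Turing machine $M$ with a single one-way infinite tape. From a nonempty word $z$ and numbers $r\geqslant1$ and $T\geqslant|z|+r$ one can compute, in time polynomial in $|z|+r+\log T$, a hitting game with these properties.*

1. *The target is $O(T^7)$, each offer has at most five tokens, and each fee is at most $2^{r-1}$.*
2. *If $M$ halts on $z$ within $T$ steps, with bits $b_1,\dots,b_r$ on its first $r$ cells and its head elsewhere, then the game charges $y=\sum_jb_j2^{j-1}$ in $r$ payments.*

*Proof.* We encode the computation as a sequence, verify the sequence by a game with states, and then remove the states.

**The sequence.** Let $2^h$ be the least power of two above $T$, and put $S=|z|+1+2^h$. Write the successive configurations of $M$ as rows of length $S$, each beginning with a separator $\#$. The halting configuration is repeated. Concatenating the rows gives a sequence $\gamma_0\gamma_1\dots$ over a fixed alphabet.

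Here $\gamma_0=\gamma_S=\#$, the symbols $\gamma_1,\dots,\gamma_{|z|}$ hold the input and the initial state, and $\gamma_t$ is blank for $|z|<t<S$. For $t>S$ we have

$$\gamma_t=\tau(\gamma_{t-S-1},\gamma_{t-S},\gamma_{t-S+1})$$

for a fixed function $\tau$. Moreover $\gamma_{TS+j}=b_j$ for $1\leqslant j\leqslant r$.

**A game with states.** This game has a current state and a counter. Max picks a move of the current state, and Min picks one of its outcomes. An outcome specifies the next state, a positive decrement of the counter, and a fee, which is zero unless stated. An *exit* is a move whose only outcome is the state *end*. This state has no moves. Max wins if he reaches *end* with counter $0$.

Put $o=h+1$. There are three groups of states.

- *States $Z_0,\dots,Z_h$.* For $i\geqslant1$, the state $Z_i$ has two moves to $Z_{i-1}$, with decrements $1$ and $1+2^{i-1}$. The state $Z_0$ has an exit with decrement $1$. So Max wins from $Z_h$ exactly when the counter lies in $[o,o+2^h)$.

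- *A state $C_\gamma$ for each symbol $\gamma$.* It has an exit with decrement $t+o$ for each $t\in\{0,\dots,|z|,S\}$ with $\gamma_t=\gamma$. If $\gamma$ is the blank, it has a move to $Z_h$ with decrement $|z|+1$. For each triple with $\tau(\alpha_1,\alpha_2,\alpha_3)=\gamma$, it has a move with outcomes $C_{\alpha_1},C_{\alpha_2},C_{\alpha_3}$ and respective decrements $S+1,S,S-1$.

- *States $R_0,\dots,R_r$.* For $j\geqslant1$ and each bit $b$, the state $R_j$ has a move with two outcomes of decrement $1$. One is $R_{j-1}$, with fee $b2^{j-1}$. The other is $C_b$. The state $R_0$ has an exit with decrement $TS+o+1$.

Max wins from $C_\gamma$ with counter $t+o$ if and only if $t\geqslant0$ and $\gamma_t=\gamma$. To see this, note that the exits and the move to $Z_h$ win precisely for the true claims with $0\leqslant t\leqslant S$. A triple move loses when $t\leqslant S$, since its first outcome makes $t$ negative, and $t$ then stays negative. For $t>S$, induction shows that a triple move wins exactly when the triple is the true one.

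Start in $R_r$ with counter $w=TS+r+o+1$. By naming the true bits, Max wins and pays at most $y$ in at most $r$ payments. Min goes to $C_b$ exactly when the bit $b$ is false, and then prevents a win. Against this strategy Max can win only after paying $y$.

**Removing the states.** Add two states $D$ and $D'$. Give every move that is not an exit the further outcomes $D$ and $D'$, with decrement $1$. Each new state has an exit and one move with outcomes $D$ and $D'$, all with decrement $1$.

From $D$ or $D'$, Max wins without fees whenever the counter is positive. His winning strategy makes a move other than an exit only when the counter is at least $2$. So he still wins with the same bounds.

Let $k$ be the number of old states other than *end*, and give them the codes $k+1,\dots,2k$. Put

$$\kappa=3k+1,\qquad K_1=(2w+4)\kappa,\qquad K_2=(2w+4)K_1,$$

and let $D$, $D'$ and *end* have the codes $0$, $\kappa$ and $K_1$. Write $[q]$ for the code of $q$.

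Every move now becomes an offer, available at all times. An outcome from $q$ to $q'$ with decrement $d$ becomes a token of size $dK_2+[q']-[q]$ with the same fee. The target is

$$W=wK_2+K_1-[R_r].$$

Since $w=O(T^2)$ and $k=O(T)$, we have $W=O(kw^3)=O(T^7)$. Along a winning play the codes telescope, which proves (a).

For (b), consider any list of tokens of total size $W$. Each has size at least $K_2/2$, and $W\leqslant(w+1)K_2$, so there are at most $2w+2$ of them. If $x$ of them are exits, then

$$0=\Bigl(\sum d-w\Bigr)K_2+(x-1)K_1+\theta,\qquad|\theta|\leqslant(2w+3)\kappa<K_1,$$

where $\theta$ collects the codes other than $K_1$. The last two terms together have absolute value less than $K_2$. Hence

$$\sum d=w,\qquad x=1,\qquad\sum\bigl([q']-[q]\bigr)=K_1-[R_r]. \tag{2}$$

Min follows her old strategy, never choosing $D$ or $D'$, as long as Max names moves of the current state. If the total reaches $W$ during this time, then by (2) Max has won the game with states, and he has paid $y$.

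Suppose instead that Max, for the first time, names a move of a state $q$ while the current state is $p\neq q$. Min picks $D^*\in\{D,D'\}\setminus\{q\}$. From this move on she chooses $D^*$ whenever the move is not an exit.

Assume that the total still reaches $W$. Let $q_1=q,q_2,\dots,q_l$ be the states to which these moves belong, and put $\Delta(\cdot)=[\,\cdot\,]-[D^*]$. By (2),

$$\sum_i\Delta(q_i)=\begin{cases}0&\text{if }p=\textit{end},\\ \Delta(p)&\text{otherwise.}\end{cases}$$

The nonzero terms on the left have the same sign and absolute value greater than $k$, and $\Delta(q_1)$ is one of them. So the sum is nonzero, and it either equals $\Delta(q)$ or has absolute value greater than $2k$. But if $p\neq\textit{end}$, then $\Delta(p)\neq\Delta(q)$ and $|\Delta(p)|\leqslant2k$. This contradiction proves (b). □

### 4.2 All accuracies in one knapsack

*Proof (of Theorem 10).* Fix $\mathfrak D$ and write $F$ for $F(\mathfrak D)$. Since the scheme runs in polynomial time for $\varepsilon=1/2$, there is a polynomial $r=r(n)\geqslant2$ with $2F<2^r$. If the scheme returns $v$ for accuracy $\varepsilon/3$, then the integer $\lfloor v/(1-\varepsilon/3)\rfloor$ lies between $F$ and $(1+\varepsilon)F$.

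**The corrections.** Let $\mu_1\geqslant8r^3$ be a sufficiently large fixed power of $n$, and put $\mu_{i+1}=\mu_i^2$. For $i\geqslant0$ let $a_i$ be the least of the integers obtained for $\varepsilon=\mu_1^{-4},\dots,\mu_{i+1}^{-4}$. Then

$$a_0\geqslant a_1\geqslant\dots\geqslant F,\qquad a_{i-1}\leqslant F+a_0\mu_i^{-4}. \tag{3}$$

Let $\ell$ be the number of indices $i\geqslant1$ with $\mu_i^4\leqslant a_0$. Then $\ell\leqslant r$, and $a_\ell=F$ by integrality. If $\ell=0$, we use capacity $1$ and offer a single object of size $1$, profit $a_0$ and imbalance $0$. So assume $\ell\geqslant1$. With $y_i=a_{i-1}-a_i$ we have

$$F=a_0-y_1-\dots-y_\ell .$$

Let $r_i\leqslant r$ be the binary length of $\lfloor a_0\mu_i^{-4}\rfloor$. By (3), $y_i$ can be written with $r_i$ bits.

Computing $y_i$ from $(\mathfrak D,\mu_1,i)$ needs accuracy $\mu_i^{-8}/3$ and hence time $n^{O(1)}\mu_i^{c/25}$. This includes the divisions, whose quotients have at most $r$ bits. A one-tape machine needs at most quadratically more time [6], say $T_i=n^{O(1)}\mu_i^{2c/25}$. The factor $n^{O(1)}$ does not depend on the choice of $\mu_1$, because $\mu_i^4<2^r$ bounds the lengths of all auxiliary numbers.

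Lemma 12 gives a hitting game $H_i$ that charges $y_i$ in $r$ payments. Each of its fees is at most $a_0\mu_i^{-4}$. If $\mu_1$ is large enough, its target satisfies

$$W_i\leqslant n^{O(1)}\mu_i^{14c/25}\leqslant\mu_i^{c}.$$

To construct these games we need $a_0$ and the numbers $T_i$ in binary, but not the numbers $y_i$. The construction therefore takes polynomial time.

The payoff is homogeneous. From now on we measure profits, imbalances, fees and $F$ in units of $a_0$, so that $a_0=1$ and $F\geqslant1-\mu_1^{-4}$.

**The knapsack.** Level $i\geqslant1$ gets the *unit* $u_i=\mu_i^{-3c}$ and the *rate* $\rho_i=\ell+1-i$. Thus finer levels earn less per unit of size. We add a level $0$ with $u_0=\mu_1^{-c}$ and $W_0=r^2$.

Put $V_i=\sum_{i<k\leqslant\ell}W_ku_k$. Then $V_i\leqslant2\mu_{i+1}^{-2c}\leqslant2u_i/\mu_1$, and so

$$\ell V_i\leqslant u_i/2\qquad(0\leqslant i\leqslant\ell). \tag{4}$$

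Let $X^*=\sum_{i=1}^{\ell}\rho_iW_iu_i$. By (4), $X^*\leqslant\ell V_0\leqslant1/4$. The objects are as follows.

| object | size | profit | imbalance |
|---|---|---|---|
| the *filler* | $u_0$ | $(1-X^*)/W_0$ | $-X^*/W_0$ |
| a token of $H_i$ with size $\sigma$ and fee $\phi$ | $\sigma u_i$ | $\rho_i\sigma u_i-\phi$ | $\rho_i\sigma u_i$ |

A token with $\phi>0$ comes with one filler attached, that is, the first row is added to its entries. The offers are those of $H_1,\dots,H_\ell$ and the filler by itself. The capacity is $B=\sum_{i=0}^\ell W_iu_i$, and $s=0$.

Multiplying sizes and capacity by $\mu_\ell^{3c}$ makes them integers. We pad the set of objects to $A^m$ with objects that occur in no offer. Definition 3(ii) holds because

$$\frac{1-2X^*}{W_0}\geqslant\frac1{2r^2}\geqslant\mu_1^{-4}\geqslant\phi .$$

In any position, let $x_0$ be the number of fillers, attached or not. For $i\geqslant1$ let $x_i$ be the sum of the sizes $\sigma$ of the tokens from $H_i$. Let $Y$ be the total fee and $X=\sum_{i\geqslant1}\rho_ix_iu_i$. Then

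$$L=\frac{x_0}{W_0}(1-X^*)+X-Y,\qquad J=X-\frac{x_0}{W_0}X^* .$$

**Claim A: Max can guarantee $F$.**

He plays $H_1,\dots,H_\ell$ in turn, according to Definition 11(a). This uses at most $\ell r\leqslant W_0$ attached fillers. He then adds fillers until $x_0=W_0$. Whatever Min delivers, he ends with total size exactly $B$, so all his moves are legal. At the end $x_i=W_i$ for all $i$. Hence $J=0$ and $L=1-Y\geqslant F$.

**Claim B: Min can hold the payoff to $F$.**

For each $i$ separately, she answers the offers of $H_i$ according to Definition 11(b). Consider any position that arises. If $x_i=W_i$ for all $i$, then $L=1-Y\leqslant F$, and the payoff is at most $L$.

Otherwise let $i$ be least with $x_i\neq W_i$. Since $V_i<u_i$, feasibility forces $d=W_i-x_i\geqslant1$. The levels finer than $i$ together occupy at most $du_i+V_i$ of the capacity.

If $i=0$, then $X\leqslant\ell(du_0+V_0)\leqslant2\ell d/\mu_1\leqslant d/(4W_0)$. Hence

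$$L\leqslant1-\frac d{W_0}+\frac d{4W_0}\leqslant1-\mu_1^{-4}\leqslant F .$$

If $i\geqslant1$, then $J=X-X^*$ and $L=1+J-Y$. The finer levels have rates at most $\rho_i-1$, so (4) gives

$$J\leqslant-\rho_idu_i+(\rho_i-1)(du_i+V_i)\leqslant-du_i+\ell V_i\leqslant-u_i/2 .$$

The targets of $H_1,\dots,H_{i-1}$ have been hit, so $Y\geqslant y_1+\dots+y_{i-1}$. With (3) we get

$$L\leqslant a_{i-1}-u_i/2\leqslant F+\mu_i^{-4}-u_i/2. \tag{5}$$

For $c=1$ we have $u_i/2\geqslant\mu_i^{-4}$, and $L\leqslant F$ follows. In this case both claims remain true when $J$ is replaced by $0$, which gives a plain game.

For general $c$ we may assume $L>F\geqslant1/2$. The penalty is then

$$\tfrac12L^{1-1/c}|J|^{1/c}\geqslant\tfrac14(u_i/2)^{1/c}\geqslant\tfrac18\mu_i^{-3}\geqslant\mu_i^{-4},$$

so by (5) the payoff is at most $F$.

The two claims show that the value is exactly $F$. □

### 4.3 Consequences

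**Corollary 13.** *An invariant with values in $\mathbb N$ has an FPTAS if and only if it is in* MaxMin Φ.

*Proof.* Combine Theorems 6 and 10. □

This characterization can be given a decidable syntax. Represent the weights of $\mathfrak D$ by relations that give their binary digits. An *expression* consists of numbers $c,m$ and formulae of least fixed-point logic. The formulae define a relation $E\subseteq A^m\times A^m$ and the digits of natural numbers $B$, $q$, $w(a)$, $p^+(a)$ and $p^-(a)$, for $a\in A^m$.

The offers are the nonempty rows of $E$, and $s=0$. The object $a$ has size $1+w(a)$, and its profit and imbalance are

$$\frac{p^+(a)+p^-(a)}{1+q}\qquad\text{and}\qquad\frac{p^+(a)-p^-(a)}{1+q}.$$

Every expression denotes a game, with no side condition to check, and Theorem 6 turns it effectively into an FPTAS. Least fixed-point logic defines all polynomial-time relations on ordered structures [9,20]. So by Theorem 10, every invariant with values in $\mathbb N$ and an FPTAS is defined by an expression.

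**Corollary 14.**

1. *Computing the exact value of* Max-Min Knapsack *is EXPTIME-hard.*
2. Max-Min Knapsack *has no exponent below $1/200$.*
3. *No single class* MaxMin $\Phi_c$ *equals* MaxMin Φ.

*Proof.* Let $K$ be a language decidable in time $O(2^{n^k})$. The function $2^{200n^k}+\chi_K(x)$ has exponent $1/200$. Indeed, for $\varepsilon\geqslant2^{-200n^k}$ we ignore the second term, and for smaller $\varepsilon$ there is time to decide $K$. By Theorem 10 this function is the value of plain games, which proves 1.

By the time hierarchy theorem [6,7], we can choose $K$ decidable in time $O(2^n)$ but not in time $O(2^n/n^2)$. A scheme of exponent $e<1/200$, run with $\varepsilon=2^{-200n-3}$, would decide $K$ in time $n^{O(1)}2^{200en}$. This proves 2.

For the same $K$ and any integer $d\geqslant1$, the function $2^{\lceil n/d\rceil}+\chi_K(x)$ has exponent $d$ and no smaller one. Theorem 6 and Corollary 13 now give 3. □

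## 5 A complete problem

Corollary 13 concerns values. To treat solutions we need a notion of reduction. It must not be allowed time polynomial in $1/\varepsilon$, since it could then simply run the given scheme.

**Definition 15.** An *oblivious reduction* from an NP optimization problem $\mathcal Q$ to Max-Min Knapsack consists of an integer $b\geqslant1$ and two polynomial-time algorithms.

(i) The first maps $\mathfrak D$ to a list of plain games.

(ii) The second receives $\mathfrak D$, an accuracy $\delta$ in binary, and any approximations to the values of these games with relative error at most $\delta$. It returns a feasible solution of relative error at most $4\delta^{1/b}$.

**Theorem 16.** *An NP optimization problem has an FPTAS if and only if it has an oblivious reduction to* Max-Min Knapsack.

*Proof.* Given a reduction, apply Theorem 6 with $\delta=(\varepsilon/4)^b$.

Conversely, let $\mathcal Q$ have a scheme with running time $n^{O(1)}\varepsilon^{-e}$, where $e\geqslant1$ is an integer. Choose $m=n^{O(1)}$ such that all costs are below $2^m$. For $1\leqslant j\leqslant m$ let $z_j$ be the solution returned for $\varepsilon=2^{-j}$. Then $z_m$ is optimal. Encode these solutions as bit strings of a common polynomial length.

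Put $b=200e$ and $Q=2^b$. For each bit position $t$ define

$$F(\mathfrak D,t)=Q^m+\sum_{j=1}^mz_j[t]\,Q^{m-j}.$$

The terms after the $j$-th sum to less than $Q^{m-j}/7$. So relative error $\varepsilon$ is reached by computing $z_j$ for $j\leqslant\min(m,\lceil\log_Q(1/\varepsilon)\rceil)$, which takes time $n^{O(1)}\varepsilon^{-1/200}$. By Theorem 10, each $F(\mathfrak D,t)$ is the value of a plain game computable in polynomial time. These games form the list.

To decode, take the largest $j\in\{1,\dots,m\}$ with $\delta Q^j\leqslant1/8$. Let $v_t$ be the approximation to $F(\mathfrak D,t)$. Since $F(\mathfrak D,t)\leqslant2Q^m$, the number $v_t/Q^{m-j}$ is within $\frac14+\frac17<\frac12$ of the integer with base-$Q$ digits $1,z_1[t],\dots,z_j[t]$. Rounding recovers $z_j$, which we return. It is optimal if $j=m$. Otherwise $\delta Q^{j+1}>1/8$, and the error is at most

$$2^{-j}<2(8\delta)^{1/b}\leqslant4\delta^{1/b}.$$

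If there is no such $j$, then $4\delta^{1/b}>1$. In this case we compute $z_1$ directly and return it. □

## 6 The class PTAS

One might hope for a similar description of the problems with a PTAS, where the running time may depend on $\varepsilon$ in any way. We show that none exists unless P = NP, even under a very generous notion of syntax.

**Definition 17.** A *presentation* is a sequence $F_1,F_2,\dots$ of nonnegative real functions on strings, together with a recursively enumerable set of *discarded* indices. We require that $F_i(x)$ be computable to any given precision from $i$ and $x$, with no time bound. The class *presented* consists of the $F_i$ whose index is not discarded.

Every logic with enumerable syntax and computable values gives a presentation. So does the closure of an enumerable list of NP optimization problems under L-reductions [18]: list all candidate problems and reductions, with polynomial clocks, and discard a candidate when a counterexample turns up.

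**Theorem 18.** *Assume* P ≠ NP. *Suppose that every function in a presented class can be approximated in polynomial time within each fixed relative error. Then there is an NP maximization problem with a PTAS whose optimum is not in the class. Its scheme runs in time $t(1/\varepsilon)\,n^{O(1)}$ for a computable function $t$.*

*Proof.* We use Ladner's delayed diagonalization [15]. An instance is a string $x$, read as a propositional formula. Malformed strings count as unsatisfiable. A solution is an assignment. Its cost is $g(|x|)+1$ if it satisfies $x$, and $g(|x|)$ otherwise.

Put $g(0)=1$. To find $g(n+1)$, let $i=g(n)$ and run the first $n$ steps of a fixed dovetailed search. The search looks for evidence that $i$ is discarded, or for a string $x$ and a precision showing that $F_i(x)\neq\mathrm{opt}(x)$. In $n$ steps it meets only strings of length at most $n$, where $g$ is already known. Put $g(n+1)=i+1$ if it succeeds, and $g(n+1)=i$ otherwise. Thus $g(n)$ is computable in time $n^{O(1)}$.

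Suppose that $g$ is eventually constant, with value $i$. Then $i$ is not discarded and $F_i=\mathrm{opt}$. Approximating $F_i$ with relative error $1/(3i+3)$ decides satisfiability for all long inputs in polynomial time, a contradiction.

So $g$ is unbounded, and $\mathrm{opt}$ differs from every function in the class. Finally, if $g(|x|)\geqslant1/\varepsilon$, every assignment has relative error at most $\varepsilon$. Otherwise $|x|$ is bounded by a computable function of $1/\varepsilon$, and we try all assignments. □

The assumption is needed. If P = NP, every NP optimization problem is solvable in polynomial time, and listing all of them gives a presentation.
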